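\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\err}{\mathfrak e}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Strategy Evolution under Time Preference Heterogeneity: Ties at a Regular Equilibrium Decide the Convergence of Zero-Sum Replicator Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Replicator models of zero-sum competition predict permanent cycles around an interior equilibrium. This study determines what happens when agents have different private payoffs, for example because their discount rates differ, and imitate within their own type. Consider a zero-sum game with finitely many strategies and a regular equilibrium. Let $L$ be spanned by the switches between strategies that are jointly optimal for a positive mass of agents. We prove that the aggregate state converges from every interior initial state if and only if the payoff matrix, as a bilinear form, vanishes on $L$. There are three regimes. 1) If $L=0$, the distance to equilibrium is at most $t^{-1+o(1)}$. 2) If $L\ne0$ and the form vanishes on $L$, the distance is at most $t^{-1/4+o(1)}$, and the exponent $1/4$ is exact for almost every initial state. 3) Otherwise a dense set of initial states does not converge. Regularity holds for almost every vector of common payoffs, provided private payoff differences have finitely many atoms and otherwise a bounded density. We also treat the conservation tillage game with lemon market benefit $P$ and loss $Q$. At an equilibrium with two distinct nondegenerate marginal discount rates, the three regimes occur according as zero, one or two of these rates are atoms. This holds globally for $P\ge Q$ and on a nonempty open basin for $P<Q$.
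\end{abstract}

\section{Introduction}

Whether a population of imitators settles at an equilibrium or circles around it is a basic question of evolutionary game theory. Wang, Guo and Lu \cite{WGL} ask it for farmers who adopt conservation tillage completely, partially or not at all. In their model a lemon market gives non-adopters a benefit $P$ and complete adopters a loss $Q$. The internal equilibrium is stable for $P>Q$, unstable for $P<Q$, and a center for $P=Q$, when the game is zero-sum. Their first research question concerns heterogeneous time preferences. However, they compare populations in each of which all farmers share one discount rate. The dynamics of a population in which patient and impatient farmers interact is left open.

Two lines of research bear on this problem. The first concerns cycles. Zero-sum replicator dynamics is Hamiltonian \cite{AL,Hof}, and it is recurrent when there is an interior equilibrium \cite{MPP}. Lechon-Alonso et al.\ \cite{Disc} extend the Hamiltonian description to continuous trait spaces. Time averages behave better than the state itself \cite{HSV}. In mean field games, Perolat et al.\ \cite{Per} prove convergence of the state for unregularized mirror descent under strict monotonicity, which zero-sum games lack. Isobe, Abe and Ariu \cite{IAA} handle merely monotone games by changing the algorithm.

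The second line concerns heterogeneity. Ely and Sandholm \cite{ES} show that best response dynamics with diverse preferences reduces to an equation for the aggregate state. Zusai \cite{Z1,Z2} constructs dynamics for arbitrary type distributions, notes that the replicator dynamics has no such reduction, and proves stability results for potential games. Masuda \cite{Mas} finds that unequal adaptation rates suppress oscillations. To our knowledge, no earlier result says when payoff heterogeneity removes the cycles of the zero-sum replicator dynamics.

This study addresses three questions. (1) Which type distributions make the population converge? (2) How fast does it converge? (3) Does the sign of $P-Q$ still govern the adoption game when discount rates differ?

The contribution has two parts. First, Theorem \ref{main} gives a necessary and sufficient condition for global convergence in any zero-sum game with finitely many strategies and a regular equilibrium. The condition involves only the agents who are exactly indifferent at equilibrium. The theorem also identifies two decay exponents, $1$ and $1/4$, which do not depend on the size of the game or of its payoffs. Theorem \ref{generic} shows that regularity is generic for a broad class of type distributions. Second, Theorem \ref{tillage} treats the adoption game for all $P,Q>0$, at equilibria that sort farmers by two nondegenerate thresholds. There the number of thresholds that are atoms takes over the role played by the sign of $P-Q$.

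Several tools have precedents. Reducing an inhomogeneous selection system to a few time-dependent variables is a known method \cite{Kar}. Kuksin \cite{Kuk} used non-squeezing to exclude uniform asymptotic stability in Hamiltonian equations, and Feng, Piliouras and Wang \cite{FPW} used it to obtain uncertainty inequalities for learning in games. Our genericity argument follows ideas from convex analysis \cite{Roc,DL}.

Section \ref{model} sets up the model. Section \ref{results} contains the theorems and examples, and Section \ref{concl} discusses them. Two longer proofs are in the appendices.

\section{Model and method}\label{model}

\subsection{Game of adoption with heterogeneous time preferences}

Let strategies $1,2,3$ be complete adoption, partial adoption and non-adoption. As in \cite{WGL}, a farmer with discount rate $r\in(0,1)$ has net returns
\[
u_1(r)=\frac{R_1}{(1+r)^2}-C_1,\qquad u_2(r)=\frac{R_2}{1+r}-C_2,\qquad u_3=R,
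\]
where $R_1>R_2>R>0$. We let $r$ have a distribution $\mu$. If $X_i$ is the share of all farmers using strategy $i$, the payoffs are
\begin{equation}\label{game}
f_1=u_1(r)-QX_3,\qquad f_2=u_2(r),\qquad f_3=u_3+PX_1 .
\end{equation}
The externalities in \cite{WGL} add the same amount to all three payoffs, so we omit them.

For $P=Q$, this is an instance of the following \emph{heterogeneous zero-sum game}. There are $n$ strategies and a finite measure space $(\Omega,\mu)$ of types. Type $\omega$ has a nonempty set $S(\omega)$ of available strategies and private payoffs $u_i(\omega)$. These are measurable, and the payoffs are bounded. Sums and maxima for type $\omega$ run over $S(\omega)$. A state assigns to each type a probability vector $x(\omega)$ on $S(\omega)$. Its aggregate is $X=\int x\,d\mu\in\R^n$, and the payoffs are
\begin{equation}\label{zs}
f_i(\omega)=u_i(\omega)+b_i+(AX)_i,\qquad A^{\mathsf T}=-A,\quad b\in\R^n .
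\end{equation}
The sets $S(\omega)$ allow zero-sum games between two or more populations.

\subsection{Replicator equations}

Each type evolves by the replicator equation \cite{TJ}:
\begin{equation}\label{rep}
\dot x_i(\omega)=x_i(\omega)\Big(f_i(\omega)-\sum_jx_j(\omega)f_j(\omega)\Big).
\end{equation}
This describes imitation among agents of the same type. It also describes agents who each run continuous-time exponential weights on their own payoffs. The right side is Lipschitz in the supremum norm, so solutions are unique.

A state $x^0$ is \emph{interior} if its entries $x_i^0(\omega)$, $i\in S(\omega)$, are bounded away from zero. For $h\in\R^n$, its \emph{tilt} by $h$ is the interior state proportional to $x_i^0(\omega)e^{h_i}$. Statements about dense sets of initial states, or almost every initial state, refer to $h$ and hold for every fixed $x^0$. The \emph{decay exponent} of the solution starting at this tilt, relative to an equilibrium $X^*$, is
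\[
\alpha(h)=\liminf_{t\to\infty}\frac{-\log|X(t)-X^*|}{\log t}.
\]

\subsection{Ties and regular equilibria}

An aggregate $X^*$ is an \emph{equilibrium} if it comes from a state in which every type uses only best responses to $X^*$. One exists by Kakutani's theorem. With the payoffs evaluated at $X^*$, put
\[
c_i=\max_jf_j-f_i,\qquad B(\omega)=\{i:c_i(\omega)=0\},\qquad \gamma(\omega)=\min_{i\notin B(\omega)}c_i(\omega),
\]
where an empty minimum is $\infty$. The aggregates of best responses form a polytope $K$ containing $X^*$. Its affine hull is parallel to the \emph{tie space}
\[
L=\operatorname{span}\big\{e_i-e_j:\ \mu\{\omega:i,j\in B(\omega)\}>0\big\}.
\]
A vector lies in $L^\perp$ exactly when its entries are constant on $B(\omega)$ for almost every $\omega$. We call $L$ \emph{isotropic} if $\ip{d}{Ad'}=0$ for all $d,d'\in L$. Let
\[
L_0=\{d\in L:Ad\in L^\perp\}.
\]
Thus $L$ is isotropic when $L_0=L$, and $A$ is nondegenerate on $L$ when $L_0=0$.

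The convex function
\[
U(w)=\int\max_i(w_i-c_i)\,d\mu-\ip{X^*}{w}
\]
is nonnegative and vanishes at $0$. We call $X^*$ \emph{regular} if the following hold.
\begin{itemize}
\item[(R1)] $X^*$ lies in the relative interior of $K$.
\item[(R2)] $\mu\{\gamma\le s\}\le Cs$ for all $s>0$.
\item[(R3)] $U(y)=\frac12\ip{y}{\Sigma y}+o(|y|^2)$ as $y\to0$ in $L^\perp$, for a symmetric positive semidefinite operator $\Sigma$ on $L^\perp$.
\item[(R4)] $\Sigma Ad\ne0$ for every nonzero $d\in L_0$.
\end{itemize}
Condition (R1) is strict complementarity. The operator $\Sigma$ measures the density of nearly indifferent agents, and it may be singular. Condition (R4) says that the linearized equilibrium equation has only the zero solution. We write $|y|_\Sigma^2=\ip y{\Sigma y}$. The letters $c,C$ without subscripts denote positive constants that may change from line to line.

\section{Results}\label{results}

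\subsection{Stability analysis of the zero-sum system}

Fix a regular equilibrium of \eqref{zs} and an interior state $x^0$. For $v\in\R^n$ write
\[
v=p+y,\qquad p\in L,\quad y\in L^\perp,\qquad Y=1+|y|.
\]
The convex function $\int\log\sum_{i\in B}x_i^0e^{v_i}\,d\mu-\ip{X^*}v$ depends only on $p$. It is at least $\max_{k\in K}\ip{k-X^*}{p}-C$, so by (R1) it has a minimizer $v^*$. Set
\[
a_i=\frac{x_i^0e^{v_i^*}}{\sum_{j\in B}x_j^0e^{v_j^*}},\qquad x_i^\infty=a_i\mathbf 1_{\{i\in B\}}.
\]
The weights $a_i$ are bounded above and away from zero. By the first-order condition, $x^\infty$ has aggregate $X^*$. Define
\begin{align*}
H_t(v)&=\int\log\sum_ia_ie^{v_i-tc_i}\,d\mu-\ip{X^*}v,\\
T(v)&=\int\log\sum_{i\in B}a_ie^{v_i}\,d\mu-\ip{X^*}v,\qquad W_t=H_t-T\ge0 .
\end{align*}
Comparing a sum with its largest term gives
\begin{equation}\label{HU}
|H_t(v)-tU(v/t)|\le C .
\end{equation}

The function $T$ is smooth and depends only on $p$, with $T(0)=0$ and $\nabla T(0)=0$. Its Hessian is an average of covariance matrices and is positive definite on $L$. Hence $T$ is coercive on $L$, and for bounded $p$,
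\begin{equation}\label{T}
T\asymp|p|^2,\qquad|\nabla T|\asymp|p|,\qquad T\le\ip{\nabla T}p=2T+O(|p|^3).
\end{equation}

Substitution shows that the solution of \eqref{rep} starting at the tilt by $h$ is
\begin{equation}\label{sol}
x_i(\omega,t)=\frac{a_ie^{v_i(t)-tc_i}}{\sum_ja_je^{v_j(t)-tc_j}},
\end{equation}
where
\begin{equation}\label{ham}
\dot v=A\nabla H_t(v),\qquad v(0)=h-v^*.
\end{equation}
Along a curve $v(t)$, write
\[
g=\nabla H_t(v),\qquad E=H_t(v),\qquad D=-\partial_tH_t(v)\ge0.
\]
For \eqref{ham} we have $g=X-X^*$ and $D=\int\sum_ic_ix_i\,d\mu$. Since $A$ is skew, $\dot E=-D$.

To cover $P\ne Q$ later, we allow a small error in \eqref{ham}. Let $\mathcal C$ be a compact set of tilts. Consider $C^1$ curves $v(t;h)$, $h\in\mathcal C$, that start at $h-v^*$ and depend continuously on $h$. We call this family \emph{admissible} if two conditions hold. First, for some $\kappa>0$ and uniformly in $h$,
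\begin{equation}\label{adm}
\dot v=Ag+O(e^{-\kappa t}),\qquad E=O(1),\qquad v=o(t).
\end{equation}
Second, there is $c>0$ such that, for all $t$, the map $h\mapsto v(t;h)$ multiplies the volume of every Borel subset of $\mathcal C$ by at least $c$.

In an admissible family $p$ is bounded, because $T\le E$. Also $\dot E=-D+O(e^{-\kappa t})$, because $g$ is bounded.

\begin{lemma}\label{avg}
The solutions of \eqref{ham} are admissible on every compact $\mathcal C$, and the time average of $X(t)$ tends to $X^*$.
\end{lemma}

\begin{proof}
The divergence of \eqref{ham} is $\operatorname{tr}(A\nabla^2H_t)=0$, so volume is preserved. Since $E\ge0$ and $\dot E=-D$, both $E$ and $\int_0^\infty D\,dt$ are bounded uniformly on $\mathcal C$.

Let $d$ be a limit point of $t^{-1}\int_0^tg$ as $t\to\infty$, with $h$ allowed to vary in $\mathcal C$. By (R2), the mass on strategies outside $B(\omega)$ is at most $Cs+D/s$ for every $s>0$. Its time average therefore tends to zero. The distance from $g$ to $L$ is at most twice this mass, so $d\in L$.

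The corresponding limit of $v/t$ is $Ad$, and \eqref{HU} gives $U(Ad)=0$. By convexity, $U$ vanishes on the segment from $0$ to $Ad$. Since $U(w)\ge\max_{k\in K}\ip{k-X^*}w$, condition (R1) gives $Ad\in L^\perp$. Then (R3) gives $\Sigma Ad=0$, and (R4) gives $d=0$.
\end{proof}

We write $\err$ for any quantity with the following property: for every $\eta>0$ there is $C_\eta$ such that $|\err|\le\eta Y^2+C_\eta$ for all large $t$, uniformly in the family. In particular, any $O(Y)$ term is of this kind.

\begin{lemma}\label{bal}
Along an admissible family,
\begin{equation}\label{crude}
|\nabla W_t|=O(Y/t),\qquad W_t=O(Y^2/t),\qquad D=O(Y^2/t^2).
\end{equation}
For every $\varepsilon>0$ there are smooth functions $N\ge tT$, $J\ge0$ and $\Gamma$ of $(t,v)$ such that
\begin{equation}\label{laws}
Y^2\le C(N+J+1),\quad \Gamma=N+\err,\quad t\dot\Gamma=tT+\err,\quad t\dot J\le\varepsilon J+\err .
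\end{equation}
If $L_0=0$, then $Y^2\le C(J+1)$. If $L$ is isotropic, there is also a smooth function $G$ such that
\begin{equation}\label{vir}
G=N+\err,\qquad t\dot G=\frac N2+\frac t4\big(2T-\ip{\nabla T}p\big)+\err .
\end{equation}
\end{lemma}

The proof is in Appendix \ref{appA}. Equation \eqref{vir} is a virial identity, and its coefficient $1/2$ produces the exponent $1/4$. We also need the non-squeezing theorem.

\begin{lemma}[Gromov \cite{Gro}]\label{gromov}
Let $(\xi_1,\xi_2)$ be a conjugate pair of coordinates in the standard symplectic space $\R^{2m}$. If a ball of radius $\rho$ embeds symplectically in the cylinder $\{\xi_1^2+\xi_2^2<s^2\}$, then $s\ge\rho$.
\end{lemma}

\begin{theorem}\label{main}
Let $X^*$ be a regular equilibrium of the game \eqref{zs}, with tie space $L$. Under \eqref{rep}, the aggregate $X(t)$ converges from every interior initial state if and only if $L$ is isotropic. More precisely, the following hold for every interior $x^0$.
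\begin{enumerate}
\item[(1)] If $L=0$, then $\alpha(h)\ge1$ for every $h$. If also $\Sigma\ne0$, then $\alpha(h)=1$ for almost every $h$.
\item[(2)] If $L\ne0$ is isotropic, then $\alpha(h)\ge1/4$ for every $h$, and $\alpha(h)=1/4$ for almost every $h$.
\item[(3)] If $L$ is not isotropic, then $X(t)$ has no limit for a dense set of $h$. If moreover $A$ is nondegenerate on $L$, it has no limit for almost every $h$.
\end{enumerate}
\end{theorem}

\begin{proof}
Steps 1--5 use only admissibility. All estimates are for large $t$ and are uniform in the family. The number $\varepsilon>0$ is arbitrarily small, and constants may depend on it.

\emph{Step 1: three observations.} By \eqref{laws}, $|\err|\le\eta(N+J)+C_\eta$ for every $\eta>0$.

(i) If $L_0=0$, then $t\dot J\le2\varepsilon J+C$. Hence $Y=O(t^\varepsilon)$.

(ii) In all cases,
\[
t(\dot\Gamma+\dot J)\le tT+2\varepsilon(\Gamma+J)+C,\qquad N+J\le2(\Gamma+J)+C .
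\]
Integrate with the factor $t^{-2\varepsilon}$. If $T\to0$, we get $Y^2=o(t)$. If $T=O(t^{-2\sigma})$ and $2\varepsilon<1-2\sigma$, we get $N+J=O(t^{1-2\sigma})$.

(iii) Let $L\ne0$. Suppose that $|p|=O(t^{-1/2+\varepsilon})$ and $Y=O(t^\varepsilon)$ uniformly on a Borel subset of $\mathcal C$, for every $\varepsilon$. Its image at time $t$ has volume $O(t^{-1/2+n\varepsilon})$, so the subset is null.

To prove that $\alpha\le\sigma_0$ almost everywhere, it suffices to show that the compact set
\[
\mathcal C_{k,\sigma}=\{h\in\mathcal C:\ |g(t)|\le kt^{-\sigma}\text{ for all }t\ge1\}
\]
is null for every $k$ and every $\sigma$ slightly larger than $\sigma_0$.

\emph{Step 2: the case $L=0$.} Here $g=\nabla W_t$. By \eqref{crude} and (i), $g=O(t^{-1+\varepsilon})$.

Now let $\Sigma\ne0$ and $\sigma>1$. On $\mathcal C_{k,\sigma}$ the velocity $\dot v$ is integrable, so $v$ stays in a fixed ball. We have $U(w)\le2|w|\,\mu\{\gamma\le2|w|\}$. Apply (R3) in a direction outside $\ker\Sigma$ to get $\mu\{\gamma\le1/t\}\ge c/t$. So for each large $t$ there are $i\ne j$ such that $c_j=0$ and $c_i\le1/t$ on a set of mass at least $c/t$.

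For these types, and $v$ in the fixed ball, the shares \eqref{sol} satisfy $x_ix_j\ge c$. Since
\[
\ip w{\nabla^2H_t\,w}=\int\sum_{l<l'}x_lx_{l'}(w_l-w_{l'})^2\,d\mu,
\]
any two curves $v,\tilde v$ from $\mathcal C_{k,\sigma}$ satisfy
\[
\frac ct\ip{e_i-e_j}{v-\tilde v}^2\le\ip{g-\tilde g}{v-\tilde v}\le Ct^{-\sigma}.
\]
The image of $\mathcal C_{k,\sigma}$ is thus bounded and lies in a slab of width $O(t^{(1-\sigma)/2})$. Its volume tends to zero, so $\mathcal C_{k,\sigma}$ is null.

\emph{Step 3: convergence when $L$ is isotropic.} By \eqref{T} and \eqref{vir}, $t\dot G\le\frac34N+\err$. Hence
\[
t(\dot G+\dot J)\le\tfrac45(G+J)+C .
\]
It follows that $N+J=O(t^{4/5})$, so $p\to0$ uniformly. Now \eqref{T} and \eqref{vir} give the sharper relation
\begin{equation}\label{half}
t\dot G=\big(\tfrac12+o(1)\big)N+\err .
\end{equation}
Repeating the argument yields $N+J=O(t^{1/2+2\varepsilon})$. Therefore
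\[
|g|\le C(|p|+Y/t)=O(t^{-1/4+\varepsilon}).
\]

\emph{Step 4: exactness of $1/4$.} Let $L\ne0$ be isotropic and $1/4<\sigma<1/2$. Work on $\mathcal C_{k,\sigma}$. Step 3 gives $Y/t=O(t^{-1/2})$, so $|\nabla T|\le|g|+CY/t=O(t^{-\sigma})$. By (ii), $N+J=O(t^{1-2\sigma})$.

Choose $\beta$ with $1-2\sigma<\beta<1/2$, and put $\Delta=G-J$. By \eqref{laws} and \eqref{half},
\[
t\dot\Delta-\beta\Delta\ge\big(\tfrac12-\beta+o(1)\big)N+(\beta-\varepsilon)J+\err\ge-C .
\]
Thus $\frac d{dt}(t^{-\beta}\Delta)\ge-Ct^{-1-\beta}$. Also $t^{-\beta}\Delta\to0$. Integration from $t$ to $\infty$ gives $\Delta\le C$, and hence $N\le2J+C$.

The last inequality of \eqref{laws} now becomes $t\dot J\le2\varepsilon J+C$. So $N+J=O(t^{2\varepsilon})$, and (iii) shows that $\mathcal C_{k,\sigma}$ is null.

\emph{Step 5: convergence forces $E\to0$.} Let $L$ be arbitrary, and suppose $g\to0$ along one curve. Since $\nabla W_t=O(Y/t)\to0$, we have $\nabla T\to0$ and so $T\to0$. Observation (ii) and \eqref{crude} give $W_t\to0$. Hence $E\to0$.

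Suppose next that $L\ne0$ and $L_0=0$. By (i) and \eqref{crude}, $D=O(t^{-2+2\varepsilon})$. On the set of $h$ for which $E\to0$, integration from $t$ to $\infty$ gives $E=O(t^{-1+2\varepsilon})$ uniformly. This set is null by (iii).

By Lemma \ref{avg}, the only possible limit of $X(t)$ is $X^*$. The second claim of (3) follows.

\emph{Step 6: the obstruction to convergence.} Suppose $L$ is not isotropic, and choose $d_1,d_2\in L$ with $\ip{d_1}{Ad_2}=1$. Let $\mathcal C$ be any closed ball of tilts, with center $h_0$.

The affine space $\Lambda=h_0-v^*+A\R^n$ is invariant under \eqref{ham}. It carries the symplectic form $(Aw,Aw')\mapsto\ip w{Aw'}$, for which \eqref{ham} is the Hamiltonian flow of $H_t$. The functions $\ip{d_1}v$ and $\ip{d_2}v$ are a conjugate pair, and they extend to affine symplectic coordinates on $\Lambda$.

In these coordinates the initial values from $\mathcal C$ contain a ball of some radius $\rho>0$. By Lemma \ref{gromov}, for every $t$ some $h\in\mathcal C$ has
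\[
\ip{d_1}{p(t)}^2+\ip{d_2}{p(t)}^2\ge\rho^2/4 .
\]
For this $h$ we have $E(t)\ge T\ge c$, with $c$ independent of $t$.

The sets $\{h\in\mathcal C:E(t;h)\ge c\}$ are therefore nonempty and compact. They decrease with $t$, because $E$ does, so they have a common point. By Step 5, $X(t)$ has no limit for that tilt.
\end{proof}

The next theorem shows that regularity is typical. It needs no smoothness of the type distribution.

\begin{theorem}\label{generic}
Suppose that for all $i\ne j$ the distribution of $u_i-u_j$, over the types with $i,j\in S(\omega)$, consists of finitely many atoms and a part with bounded density. Then for every skew matrix $A$ and Lebesgue almost every $b\in\R^n$, the game \eqref{zs} has a unique equilibrium aggregate, and it is regular.
\end{theorem}

The proof is in Appendix \ref{appB}.

\subsection{Stability analysis of the adoption game}

We return to \eqref{game}, with arbitrary $P,Q>0$. On $(0,1)$,
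\[
(u_1-u_2)'\le-\frac{R_1-R_2}4,\qquad(u_2-u_3)'\le-\frac{R_2}4 .
\]
So best responses are ordered by patience. Let $\mu$ consist of finitely many atoms and a part with bounded density. We call an equilibrium \emph{sorted} if there are marginal rates $0<r_1<r_2<1$ with
\[
u_1(r_1)-u_2(r_1)=QX_3^*,\qquad u_2(r_2)-u_3=PX_1^*,
\]
and each $r_j$ is nondegenerate in one of two ways:
\begin{itemize}
\item it is an atom, divided in positive proportions between its two best responses; or
\item it is not an atom, and the density is continuous and positive there.
\end{itemize}
Farmers with $r<r_1$ then adopt completely, those with $r_1<r<r_2$ adopt partially, and those with $r>r_2$ do not adopt. The internal equilibrium of \cite{WGL} is the case $r_1=r_2$, which this definition excludes.

\begin{theorem}\label{tillage}
Let $X^*$ be a sorted equilibrium of \eqref{game}, and let $k$ be the number of atoms among $r_1,r_2$. Fix an interior $x^0$. Let $\mathcal U$ be the set of tilts for which the time average of $X(t)$ tends to $X^*$. Then $\mathcal U=\R^3$ if $P\ge Q$, and $\mathcal U$ is open and nonempty if $P<Q$. In both cases:
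\begin{enumerate}
\item[(1)] If $k=0$, then $\alpha\ge1$ on $\mathcal U$, with equality almost everywhere.
\item[(2)] If $k=1$, then $\alpha\ge1/4$ on $\mathcal U$, with equality almost everywhere.
\item[(3)] If $k=2$, then for almost every $h\in\mathcal U$ the aggregate approaches a closed curve around $X^*$ and winds along it forever.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: an auxiliary zero-sum game.} Choose $r_0\in(r_1,r_2)$. Give the types $r\le r_0$ the strategies $\{1,2\}$ and the measure $P\mu$. Give the types $r>r_0$ the strategies $\{2,3\}$ and the measure $Q\mu$. Let $b=0$ and $A_{31}=-A_{13}=1$, with all other entries zero. Hats refer to this game.

The sorted state is an equilibrium of it, with the same gaps $c_i$. Conditions (R1) and (R2) hold by the assumptions on $\mu$. Moreover,
\[
\hat U(w)=PU_1(w_1-w_2)+QU_2(w_3-w_2),
\]
where
\begin{align*}
U_1(s)&=\int_{r\le r_0}\max(s-c_1,-c_2)\,d\mu-X_1^*s,\\
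U_2(s)&=\int_{r>r_0}\max(s-c_3,-c_2)\,d\mu-X_3^*s .
\end{align*}
If $r_j$ is an atom, then $U_j(s)\ge c|s|$. Otherwise $U_j(s)=\frac12\sigma_js^2+o(s^2)$ with $\sigma_j>0$. In particular, $\hat U$ vanishes only on constant vectors.

The space $L$ is spanned by $e_1-e_2$ if $r_1$ is an atom, together with $e_3-e_2$ if $r_2$ is an atom. This gives (R3). Since $A(e_1-e_2)=e_3$ and $A(e_3-e_2)=-e_1$, condition (R4) also holds. For $k=0$ we have $L=0$ and $\Sigma\ne0$. For $k=1$, $L$ is a line and hence isotropic. For $k=2$, $A$ is nondegenerate on $L$.

\emph{Step 2: admissibility.} Take $v^*$ from the auxiliary game, and define $a_i$ for all three strategies by the same formula as before. Put $\xi=X-X^*$. The solution of the original game is \eqref{sol}, with
\begin{equation}\label{true}
\dot v=(-Q\xi_3,\ 0,\ P\xi_1).
\end{equation}
The strategy removed in Step 1 has gap at least $2\kappa$, for some $\kappa>0$ independent of $r$. Write $\operatorname{osc}v=\max_iv_i-\min_iv_i$. In the cone $\operatorname{osc}v\le\kappa t$, the removed strategy has share $O(e^{-\kappa t})$. There,
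\begin{equation}\label{cmp}
\partial_{v_1}\hat H_t=P\xi_1+O(e^{-\kappa t}),\qquad\partial_{v_3}\hat H_t=Q\xi_3+O(e^{-\kappa t}).
\end{equation}
So in the cone we have $\dot v=A\nabla\hat H_t+O(e^{-\kappa t})$ and $d\hat E/dt\le Ce^{-\kappa t}$. The divergence of \eqref{true} is $(Q-P)\int x_1x_3\,d\mu$, which is also $O(e^{-\kappa t})$ there.

Let $m=\min\{\hat U(w):\operatorname{osc}w=\kappa\}>0$. Suppose that at a sufficiently large time $t_0$,
\begin{equation}\label{trap}
\operatorname{osc}v(t_0)<\kappa t_0,\qquad\hat E(t_0)<mt_0/2 .
\end{equation}
While the curve stays in the cone, $\hat E\le mt_0/2+C$. By \eqref{HU}, leaving the cone at time $t$ would require $\hat E\ge mt-C$. So the curve never leaves, $\hat E$ is bounded, and $\hat U(v/t)\to0$. As $v_2$ is constant, $v=o(t)$.

By \eqref{true}, $h\in\mathcal U$ exactly when $v=o(t)$, and then \eqref{trap} holds for all large $t_0$. Condition \eqref{trap} is open in $h$. It holds for the tilt obtained by solving \eqref{true} backward from $v(t_0)=0$. Hence $\mathcal U$ is open and nonempty, and the curves are admissible for the auxiliary game on every compact subset of $\mathcal U$.

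\emph{Step 3: the three regimes.} The entries of $\xi$ sum to zero, as do those of $\nabla\hat H_t$. By \eqref{cmp}, their norms are comparable up to $O(e^{-\kappa t})$. Steps 2--4 of the proof of Theorem \ref{main} give (1) and (2).

Let $k=2$. The energy $\hat E$ has a limit $E_\infty$. By Step 5 of that proof, $E_\infty>0$ for almost every $h\in\mathcal U$. Since $p$ is bounded and $v_2$ is constant, $v$ is bounded. Thus $\hat W_t$ and $\nabla\hat W_t$ tend to zero, and
\[
\hat T(p)\to E_\infty,\qquad\dot p=\Pi A\nabla\hat T(p)+o(1),
\]
where $\Pi$ is the orthogonal projection on the plane $L$. The level set $\{\hat T=E_\infty\}$ is a closed convex curve around $0$. The limiting field is tangent to it and does not vanish on it. Since $\nabla\hat T$ is injective on $L$, statement (3) follows from \eqref{cmp}.

\emph{Step 4: the basin is everything when $P\ge Q$.} Let $H_t$ and $U$ be defined with the original measure $\mu$ and all three strategies. Near $0$, $U(w)=U_1(w_1-w_2)+U_2(w_3-w_2)$. By convexity, $U$ too vanishes only on constant vectors. Put
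\[
\tilde H_t(v)=\int(1-x_3^\infty)\log\big(a_1e^{v_1-tc_1}+a_2e^{v_2-tc_2}\big)\,d\mu-X_1^*v_1-X_2^*v_2 .
\]
This is nonincreasing in $t$. It is bounded below, because its integrand is at least $x_1^\infty v_1+x_2^\infty v_2-C$.

Let $\varphi=x_3-x_3^\infty$ and $\psi=x_1/(x_1+x_2)\in[0,1]$. Then $\xi_3=\int\varphi\,d\mu$ and $\partial_{v_1}\tilde H_t=\xi_1+\int\psi\varphi\,d\mu$. Along \eqref{true},
\[
\frac{dH_t}{dt}\le(P-Q)\xi_1\xi_3,\qquad\frac{d\tilde H_t}{dt}\le-Q\xi_3\Big(\xi_1+\int\psi\varphi\,d\mu\Big).
\]
Consequently,
\begin{align*}
\frac d{dt}\big[QH_t+(P-Q)\tilde H_t\big]&\le-Q(P-Q)\int\varphi\,d\mu\int\psi\varphi\,d\mu\\
&\le2Q(P-Q)\int\varphi_+\,d\mu\int\varphi_-\,d\mu .
\end{align*}

If $\varphi(r)>0>\varphi(r')$, then $r\le r_2\le r'$ and $r\ne r'$. The slope bounds on $u_1-u_2$ and $u_2-u_3$ give a $\lambda>0$ such that the odds $x_3/(1-x_3)$ at $r$ are at most $Ce^{-\lambda t(r'-r)}$ times the odds at $r'$. Hence
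\[
\varphi_+(r)\varphi_-(r')\le x_3(r)\big(1-x_3(r')\big)\le Ce^{-\lambda t(r'-r)}.
\]
By dominated convergence on $\{r<r'\}$, the product $\int\varphi_+\,d\mu\int\varphi_-\,d\mu$ tends to zero. Thus $H_t(v)=o(t)$. By \eqref{HU}, $U(v/t)\to0$, and so $h\in\mathcal U$.
\end{proof}

\subsection{Examples}

\begin{example}
Take the values $R=10$, $R_2=20$, $R_1=30$, $C_2=5$, $C_1=10$, $P=10$ and $Q=8$ from Figure 2(a) of \cite{WGL}. The marginal rates $r_1=1/9$ and $r_2=1/4$ give
\[
X^*=(1/10,\ 59/80,\ 13/80).
\]
This is a sorted equilibrium for each of the following distributions.
\begin{enumerate}
\item[(1)] Let $\mu$ have a bounded, continuous, positive density, with mass $1/10$ below $1/9$ and mass $13/80$ above $1/4$. Every interior trajectory converges, and almost every one has exponent $1$.
\item[(2)] Let one fifth of the farmers have $r=1/9$. Let the others have a bounded, continuous, positive density on $(1/9,1)$, with mass $13/80$ above $1/4$. Every interior trajectory converges, and almost every one has exponent $1/4$.
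\item[(3)] Let half of the farmers have $r=1/9$ and half have $r=1/4$. Almost every trajectory oscillates forever, although $P>Q$.
\end{enumerate}
\end{example}

\begin{example}
Let two populations of unit mass play matching pennies. Suppose the first is homogeneous, while members of the second have a private bias for heads that is uniform on $[-\delta,\delta]$. The equal-split equilibrium is regular and $L$ is a line. So for every $\delta>0$ all interior trajectories converge, and almost every one has exponent $1/4$. If both populations have such biases, the exponent is $1$.

The mechanism is visible in the model equations $\dot q=p$, $\dot p=-q/t$. Nearly indifferent agents supply a restoring force that weakens like $1/t$. One solution is the Bessel function $p=J_0(2\sqrt t)$, whose amplitude is of order $t^{-1/4}$.
\end{example}

\section{Conclusion and Discussion}\label{concl}

At a regular equilibrium of a heterogeneous zero-sum game, convergence is decided by a finite linear-algebra test. One lists the pairs of strategies that are jointly optimal for a positive mass of agents. All interior trajectories converge exactly when $\ip{e_i-e_j}{A(e_k-e_l)}=0$ for every two listed pairs $\{i,j\}$ and $\{k,l\}$. A single tied pair cannot sustain a cycle, but it lowers the decay exponent to $1/4$.

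At a sorted equilibrium of the adoption game, each of the three conclusions for identical farmers can be reversed. With two marginal atoms, cycles persist for $P>Q$. With at most one, the cycles at $P=Q$ disappear, and the equilibrium attracts an open set of tilts for $P<Q$. The equilibrium adoption shares alone therefore do not determine stability. One must also know whether groups of farmers are concentrated at the margins.

Some questions remain. When $A$ is nonzero but degenerate on $L$, we prove non-convergence only on a dense set, and we do not know whether that set has positive measure. For $P<Q$, we do not describe trajectories outside $\mathcal U$. Imitation across types and the continuum of adoption levels proposed in \cite{WGL} are not treated.

\appendix

\section{Balance laws near the equilibrium}\label{appA}

We prove Lemma \ref{bal}. Throughout, $p$ is bounded and $Y=o(t)$.

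\emph{Expansion of $W_t$.} Let $y_B$ be the common value of the entries of $y$ on $B(\omega)$. Then
\begin{align*}
W_t(v)&=\int\log\Big(1+\frac{\sum_{i\notin B}a_ie^{v_i-tc_i}}{\sum_{j\in B}a_je^{v_j}}\Big)d\mu,\\
tU(y/t)&=\int\max_i(y_i-y_B-tc_i)\,d\mu .
\end{align*}
The two integrands differ by a bounded amount. If $t\gamma\ge2|y|$, the second vanishes and the first is at most $Ce^{2|y|-t\gamma}$. So they differ by at most $C\min(1,e^{2|y|-t\gamma})$. The gradient of the first integrand is at most twice the share of strategies outside $B$, and it obeys the same bound. By (R2),
\[
\int\min(1,e^{2|y|-t\gamma})\,d\mu=\int_0^\infty e^{-s}\mu\{t\gamma\le2|y|+s\}\,ds\le CY/t .
\]
This proves $|\nabla W_t|\le CY/t$. Together with (R3), it gives
\begin{equation}\label{W}
tW_t(v)=\tfrac12|y|_\Sigma^2+\err .
\end{equation}
This estimate holds at all points with $p$ bounded and $Y/t$ small, not only along the curves.

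The function $W_t(p+y)$ is convex in $y$, and it is convex in $t$. We use this to differentiate \eqref{W}. Write $g=\ell+m$ with $\ell\in L$ and $m\in L^\perp$. Then $m$ is the gradient of $W_t$ in $y$, and $\ell=\nabla T+O(Y/t)$.

Fix $s\in(0,1/2)$. For a unit vector $w\in L^\perp$, convexity and \eqref{W} give
\[
Y\ip{tm}w\le\frac{tW_t(v+sYw)-tW_t(v)}s\le Y\ip{\Sigma y}w+CsY^2+\err .
\]
Likewise, $D$ lies between $(W_t-W_{(1+s)t})/(st)$ and $(W_{(1-s)t}-W_t)/(st)$. Hence $|t^2D-\frac12|y|_\Sigma^2|\le CsY^2+\err$. The constant $C$ does not depend on $s$, and $s$ is arbitrary. Therefore
\begin{equation}\label{mD}
Y|tm-\Sigma y|=\err,\qquad t^2D=\tfrac12|y|_\Sigma^2+\err .
\end{equation}
This completes the proof of \eqref{crude}.

\emph{Splitting of the variables.} Let $F=L+\Sigma AL_0$. Suppose $w=d+\Sigma Ad_0$, with $d\in L$ and $d_0\in L_0$, satisfies $Aw\in L^\perp$. Then
\[
0=\ip{d_0}{Aw}=-|Ad_0|_\Sigma^2 .
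\]
By (R4), $d_0=0$, so $w\in L_0$. If also $Aw\perp F$, then $\ip{\Sigma Aw}{Aw}=0$, so $w=0$. It follows that
\[
AF\cap L^\perp=AL_0,\qquad\R^n=AF\oplus F^\perp .
\]

Let $Z$ be the projection on $F^\perp$ along $AF$, and put $A'=ZA$. Then $A'$ vanishes on $F$. It is also skew. Indeed, for any $w$ there is $w'\in F$ with $A'w=A(w-w')\perp F$, and so
\[
\ip w{A'w}=\ip{w-w'}{A(w-w')}=0 .
\]

Put $z=Zv\in L^\perp$. Let $q$ be the orthogonal projection of $v-z$ on $AL_0$. The vector $v-z-q$ lies in a complement of $AF\cap L^\perp$ within $AF$, and its component in $L$ is $p$. So it is $O(|p|)$, and $y=q+z+O(1)$. Also $\ip z{\Sigma q}=0$, because $\Sigma q\in F$. Thus
\begin{equation}\label{split}
|y|_\Sigma^2=|q|_\Sigma^2+|z|_\Sigma^2+O(Y),\qquad Y^2\le C(|q|_\Sigma^2+|z|^2+1).
\end{equation}
The second bound uses (R4). Both $q$ and $z$ are $O(Y)$, and $q=0$ if $L_0=0$.

\emph{The function $J$.} Since $A'$ annihilates $\ell$ and $\Sigma q$, equations \eqref{adm} and \eqref{mD} give $Y|t\dot z-A'\Sigma z|=\err$. As $A'$ is skew,
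\begin{equation}\label{z}
t\frac d{dt}|z|_\Sigma^2=\err,\qquad t\frac d{dt}|z|^2\le C_0|z|\,|z|_\Sigma+\err
\end{equation}
for some $C_0>0$. So $J=|z|_\Sigma^2+(\varepsilon/C_0)^2|z|^2$ satisfies $t\dot J\le\varepsilon J+\err$.

\emph{The functions $N$ and $\Gamma$.} Put
\[
N=tT+\tfrac12|q|_\Sigma^2,\qquad\Gamma=tE-\tfrac12|z|_\Sigma^2 .
\]
Equations \eqref{W} and \eqref{split} give $\Gamma=N+\err$ and both bounds on $Y^2$. By \eqref{W}, \eqref{mD} and \eqref{z},
\[
t\dot\Gamma=tT+tW_t-t^2D+\err=tT+\err .
\]

\emph{The function $G$.} Let $L$ be isotropic, so that $L_0=L$. By (R4), $A$ is injective on $L$. Hence $q=A\theta(v)$ for a linear map $\theta:\R^n\to L$, and $\theta(Ad)=d$ for $d\in L$. Put
\[
\Phi=\ip{\theta(v)}v=\ip{\theta(v)}p=O(Y).
\]
We have $\theta(Ag)=\ell+\theta(Am)=\nabla T+O(Y/t)$. Since $q\in L^\perp$, we also have $\ip{\theta(v)}{Ag}=-\ip qm$. By \eqref{mD},
\[
t\dot\Phi=t\ip{\nabla T}p-|q|_\Sigma^2+\err .
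\]
Therefore $G=\Gamma-\Phi/4$ satisfies \eqref{vir}. \qed

\section{Conditions for the regularity of equilibrium points}\label{appB}

We prove Theorem \ref{generic}. Let $V(\pi)=\int\max_i(u_i+\pi_i)\,d\mu$. Its subdifferential $\partial V(\pi)$ is the set of aggregates of best responses to the common payoffs $\pi$. So $X$ is an equilibrium exactly when $X\in\partial V(b+AX)$.

The proximal map $\mathcal P=(I+\partial V)^{-1}$ is defined on all of $\R^n$, is $1$-Lipschitz, and is the gradient of a convex function \cite{Mor}. We have $X\in\partial V(\pi)$ exactly when $\mathcal P(\pi+X)=\pi$. Equilibria therefore correspond to the solutions $\zeta=\pi+X$ of
\[
\Psi(\zeta):=\mathcal P(\zeta)-A\big(\zeta-\mathcal P(\zeta)\big)=b .
\]

The map $\Psi$ is Lipschitz. Consider the points where $\mathcal P$ is not differentiable or $\Psi'$ is singular. By Rademacher's theorem and the area formula \cite{EG}, their image under $\Psi$ is null. Take $b$ outside this image, and let $X^*$ be any equilibrium. Put
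\[
\pi^*=b+AX^*,\qquad\zeta^*=\pi^*+X^*,\qquad M=\mathcal P'(\zeta^*).
\]
Then $M$ is symmetric, $0\preceq M\preceq I$, and $M-A(I-M)$ is invertible.

\emph{Condition (R2).} If $\gamma\le s$, then $0<u_j-u_i+\pi_j^*-\pi_i^*\le s$ for some $i,j$. For small $s$ these intervals contain no atoms, so their total mass is $O(s)$. Enlarging the constant covers all $s$.

For $w\in\R^n$, let $K_w$ be the face of $K$ on which $\ip\cdot w$ is maximal. A type with $\gamma>2|w|$ responds to $\pi^*+w$ by maximizing $w_i$ over $B(\omega)$. The other types have mass $O(|w|)$. Hence
\begin{equation}\label{calm}
X\in\partial V(\pi^*+w)\quad\Longrightarrow\quad\operatorname{dist}(X,K_w)\le C|w| .
\end{equation}
For $\eta\in\R^n$, put $w(\eta)=\mathcal P(\zeta^*+\eta)-\pi^*=M\eta+o(|\eta|)$. Then
\begin{equation}\label{sub}
X^*+\eta-w(\eta)\in\partial V\big(\pi^*+w(\eta)\big).
\end{equation}

\emph{Condition (R1).} If $d\in K-X^*$, then $w(sd)=0$ for $0\le s\le1$. So $L\subset\ker M$.

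Conversely, let $M\eta=0$. By \eqref{calm} and \eqref{sub}, $X^*+s\eta$ is within $o(s)$ of $K$ as $s\downarrow0$. Since $K$ is a polytope, $\eta$ lies in the cone generated by $K-X^*$. This cone is contained in $L$. So the cone, $L$ and $\ker M$ all coincide, which proves (R1).

\emph{Condition (R3).} By (R1), $X^*$ has positive distance from every proper face of $K$. For small $\eta$, equations \eqref{calm} and \eqref{sub} therefore force $K_{w(\eta)}=K$. This means that $w(\eta)\in L^\perp$.

The restriction $M_\perp$ of $M$ to $L^\perp$ is invertible. For small $y\in L^\perp$, the map
\[
\eta\mapsto M_\perp^{-1}\big(y-w(\eta)+M\eta\big)
\]
sends the ball of radius $2\|M_\perp^{-1}\|\,|y|$ in $L^\perp$ continuously into itself. By Brouwer's theorem, $y=w(\eta)$ for some $\eta=M_\perp^{-1}y+o(|y|)$.

Now $U(y)=V(\pi^*+y)-V(\pi^*)-\ip{X^*}y$. By \eqref{sub}, $U$ has a subgradient at $y$ of the form
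\[
\Sigma y+o(|y|),\qquad\Sigma=M_\perp^{-1}-I\succeq0 .
\]
Integrating along the segment from $0$ to $y$ proves (R3).

\emph{Condition (R4).} Let $d\in L_0$ and $\Sigma Ad=0$. Then $Md=0$ and $MAd=Ad$, so
\[
\big(M-A(I-M)\big)(d+Ad)=Ad-Ad=0 .
\]
Invertibility gives $d+Ad=0$. Since $d\perp Ad$, we get $d=0$.

Thus every equilibrium is regular. By Lemma \ref{avg}, each one is the limit of the time average of any given interior trajectory. So there is only one. \qed

\end{document}
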